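# A Short Proof of the PINN Guarantee for Local Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Projection-Indexed Nearest-Neighbours (PINN) estimates the Local Outlier Factor (LOF) from candidate neighbours found after a random projection. De Vries, Chawla and Houle bounded its error when the number of candidates is set by the expansion rate of the projected data. We give a short, self-contained proof of their theorem with the same projection dimension, candidate count, success probability and error bound. It consists of one moment estimate, which handles both tails, and one count of the points in a ball. As in the original, distances are assumed distinct or made so by perturbation. The sparsity parameter may take any value $1\le s\le 3$, which includes both of Achlioptas's distributions; the statement is false for unrestricted $s$.

**Keywords**—Anomaly detection; Random projection; Expansion rate

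## I. INTRODUCTION

In high dimensions, most of the cost of scoring local outliers lies in finding neighbours. LOF [1] needs the $k$ nearest neighbours of every data point. The PINN method of de Vries, Chawla and Houle [2] collects $h\ge k$ candidates for each point in a low-dimensional random image of the data, and keeps the $k$ that are closest in the original space. Theorem 1 of [2] bounds the resulting error in LOF. Our aim is to prove that theorem from first principles, with as little machinery as possible.

### A. Distances vs. Ranks

A projection that changes distances only slightly can still reorder the neighbours of a point. PINN tolerates such reordering, since it loses a true neighbour only when at least $h$ other points precede it after projection. It is therefore enough to bound the projected *rank* of one true neighbour at a time. This can be done without first comparing neighbourhood radii or densities in the two spaces.

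### B. Earlier Analyses

The proof in [2] has four stages. It quotes Achlioptas's version [3] of the Johnson-Lindenstrauss lemma [4], shows by a case analysis that $k$-nearest-neighbour distances are preserved, transfers this to densities, and deduces that the candidates contain the true neighbours. We know of no later simplification. A journal version appeared as [5]; we have seen only its abstract, and our comparisons refer to [2].

The probabilistic stage has been revisited often. Dasgupta and Gupta [6] gave an elementary Gaussian proof by exponential moments and a union bound. Matoušek [7] treated sub-Gaussian entries. Garivier and Pilliat [8] recently gave a short sub-Gaussian proof with explicit constants, which, like [3], uses different arguments for the upper and lower tails. On the geometric side, counting the points that overtake a true neighbour also underlies the analyses of other search methods by Anagnostopoulos, Emiris and Psarros [9] and by Li and Malik [10].

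### C. Contributions

We prove the theorem, for $1\le s\le3$ and under the distinct-distance convention of [2], from two lemmas. The first uses the fact that only unsquared distances need to be preserved. This leaves enough room for one crude estimate to cover both tails at the stated dimension. The second shrinks the projected ball through a true neighbour and counts the points that remain.

The contribution is the shorter argument, and its tools are known. Comparison with Gaussian moments is from [3], and summing the moments as a geometric series is the usual proof of Bernstein's inequality [11, Ch. 2]. The statements of our two lemmas correspond to Lemmas 1 and 3 of [2], whose authors also observe that the true neighbours are recovered. No result of these works is assumed below.

## II. BACKGROUND

Throughout, $D\subset\mathbb R^m$ is a set of $n$ points and $d$ is euclidean distance. We fix an integer $1\le k<n$ and reals $\gamma>0$ and $0<\epsilon<1$, and write

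$$c=\frac{1+\epsilon}{1-\epsilon}.$$

### A. Random Projection

Let $R$ be an $m\times t$ matrix with independent entries $r_{ij}$, equal to $\sqrt s$ or $-\sqrt s$ with probability $\frac1{2s}$ each, and to $0$ otherwise. The image of $x$ is $x'=xR/\sqrt t$, and $D'$ consists of the images of the points of $D$. The factor $1/\sqrt t$ is omitted in [2]; it affects neither neighbour sets, expansion rates nor scores. The condition on the dimension is

$$t\ \ge\ \frac{4+2\gamma}{\epsilon^2/2-\epsilon^3/3}\,\ln n. \tag{1}$$

No range for $s$ is printed in [2], but the result it quotes from [3] concerns $s=1$ and $s=3$. We allow all $s\in[1,3]$. Section V-B shows that some bound on $s$ is necessary.

### B. Local Outlier Factor

*Definition 1:* For $p\in D$, let $d_k(p)$ be the $k$-th smallest of the distances from $p$ to the other points, and let $N_k(p)$ be the set of other points within that distance. The same notation is used in $D'$. For $h\ge n$, the set $N_h(p')$ contains all the other points.

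*Definition 2:* With density $rd(p)=1/d_k(p)$,

$$LOF(p)=\frac1{|N_k(p)|}\sum_{q\in N_k(p)}\frac{rd(q)}{rd(p)}.$$

This is the score analysed in [2], a simplified form of the one in [1].

### C. Intrinsic Dimensionality

Let $B(p',r)$ be the set of points of $D'$ at distance at most $r$ from $p'$, including $p'$ itself. The following measure, adapted in [2] from Karger and Ruhl [12], limits how fast these balls grow.

*Definition 3:* The $(k,c)$-expansion rate of $D'$ is the least $\Delta$ such that, for all $p'\in D'$ and $r>0$,

$$|B(p',r)|\ge k\ \Longrightarrow\ |B(p',cr)|\le\Delta\,|B(p',r)|.$$

We keep the convention of [2, Sec. III-B]: in each space, the distances from any one point to the others are distinct. Thus $|N_k(p)|=k$, and a growing ball gains one point at a time. Any ties are broken by an arbitrarily small perturbation before neighbour sets and $\Delta$ are determined. This costs nothing in probability, because we use the projection only through the finitely many strict inequalities (2) below, which survive such a perturbation.

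## III. NEIGHBOUR-PRESERVING RANDOM PROJECTION

We first bound the distortion of distances, and then turn this into a bound on ranks. Only the first step involves probability.

### A. One estimate for both tails

*Lemma 1:* If $1\le s\le 3$ and $t$ satisfies (1), then with probability at least $1-n^{-\gamma}$, all distinct $x,y\in D$ satisfy

$$(1-\epsilon)\,d(x,y)<d(x',y')<(1+\epsilon)\,d(x,y). \tag{2}$$

*Proof:* Fix $x\ne y$ and let $u=(x-y)/d(x,y)$. The ratio $S=d(x',y')^2/d(x,y)^2$ is the mean of $t$ independent copies of $Z^2$, where $Z=\sum_i u_ir_{i1}$ is bounded and $\mathbb EZ^2=1$.

An entry of $R$ has zero odd moments. Its $2j$-th moment is $s^{j-1}$, which is at most the standard Gaussian moment $1\cdot3\cdots(2j-1)$. In the expansion of $\mathbb EZ^{2j}$, only monomials with all exponents even contribute, and their coefficients are nonnegative. Replacing the entries by independent standard Gaussians can therefore only increase $\mathbb EZ^{2j}$, and it makes $Z$ standard Gaussian. Hence, for $j\ge2$,

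$$\frac{\mathbb EZ^{2j}}{j!}\le\frac11\cdot\frac32\cdot\frac53\cdots\frac{2j-1}{j}\le\frac32\cdot2^{j-2}.$$

For $|\lambda|\le\frac14$ it follows that

$$\mathbb Ee^{\lambda Z^2}\le1+\lambda+\frac32\lambda^2\sum_{j\ge2}(2|\lambda|)^{j-2}\le 1+\lambda+3\lambda^2\le e^{\lambda+3\lambda^2}.$$

Put $\delta=2\epsilon-\epsilon^2\in(0,1)$. For either sign, Markov's inequality with $\lambda=\pm\delta/6$ gives

$$\Pr[\pm(S-1)\ge\delta]\le e^{-t\delta^2/6}\,\mathbb Ee^{\lambda t(S-1)}\le e^{-t\delta^2/6+3t\lambda^2}=e^{-t\delta^2/12}.$$

Now $\delta^2=3\epsilon^2-2\epsilon^3+\epsilon^2(1-\epsilon)^2$, while (1) says that $t(3\epsilon^2-2\epsilon^3)\ge12(2+\gamma)\ln n$. Each tail thus has probability at most $n^{-2-\gamma}$. There are fewer than $n^2$ choices of an unordered pair and a sign. So with probability at least $1-n^{-\gamma}$, every pair satisfies

$$(1-\epsilon)^2=1-\delta<S<1+\delta<(1+\epsilon)^2.\qquad\blacksquare$$

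### B. The rank of a true neighbour

*Lemma 2:* Suppose that (2) holds. Let $\Delta$ be the $(k,c)$-expansion rate of $D'$, and let $h=\lfloor\Delta k\rfloor$. Then $v'\in N_h(p')$ for all $p\in D$ and $v\in N_k(p)$.

*Proof:* Let $r=d(p',v')/c$. If $x\neq p$ and $x'\in B(p',r)$, then by (2),

$$(1-\epsilon)\,d(p,x)<d(p',x')\le r<(1-\epsilon)\,d(p,v).$$

So $x$ is closer to $p$ than $v$ is, and there are at most $k-1$ such $x$. Counting the centre, $|B(p',r)|\le k$.

Since the ball gains one point at a time, some $\rho\ge r$ has $|B(p',\rho)|=k$. The ball $B(p',c\rho)$ then contains $v'$ and has at most $\lfloor\Delta k\rfloor=h$ points. Hence $v'\in N_h(p')$. $\blacksquare$

## IV. THE PINN GUARANTEE

Algorithm 1 restates the method of [2].

---

**Algorithm 1** LOF estimation by PINN

1) Project $D$ to $D'$.
2) For each $p\in D$, take as candidates the points $x$ with $x'\in N_h(p')$. Let $\overline N_k(p)$ consist of the $k$ candidates nearest to $p$ in the original space.
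3) For each $p\in D$, return

$$\overline{LOF}(p)=\frac1k\sum_{q\in\overline N_k(p)}\frac{\overline{rd}(q)}{\overline{rd}(p)}.$$

---

PINN measures densities in the *original space*: $\overline{rd}(x)$ is the reciprocal of the largest distance from $x$ to a point of $\overline N_k(x)$, or the true value $rd(x)$ if that is available. The discussion preceding the theorem in [2] can also be read as using *projected* densities, $\overline{rd}(x)=1/d_k(x')$. The main result covers each of these choices.

*Theorem 1:* Let $1\le s\le3$, let $t$ satisfy (1), and adopt the distinct-distance convention of Section II-C. Let $h=\lfloor\Delta k\rfloor$, where $\Delta$ is the $(k,\frac{1+\epsilon}{1-\epsilon})$-expansion rate of $D'$. Then with probability at least $1-n^{-\gamma}$, every $p\in D$ satisfies

$$\frac{1-\epsilon}{1+\epsilon}\,LOF(p)\le\overline{LOF}(p)\le\frac{1+\epsilon}{1-\epsilon}\,LOF(p).$$

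With original-space densities, $\overline{LOF}(p)=LOF(p)$ on the same event.

*Proof:* By Lemma 1, (2) holds with the stated probability. By Lemma 2, the candidates of every point then include its $k$ true nearest neighbours, and Step 2 selects exactly these. Thus $\overline N_k(x)=N_k(x)$ for all $x\in D$. With original-space densities this gives $\overline{rd}=rd$, and so $\overline{LOF}=LOF$.

For projected densities, note that the $k$-th smallest entry of a list is a nondecreasing function of its entries. Hence (2) gives $d_k(x')/d_k(x)\in[1-\epsilon,1+\epsilon]$ for every $x$. Each term $d_k(p')/d_k(q')$ of $\overline{LOF}(p)$ is therefore between $1/c$ and $c$ times the corresponding term $d_k(p)/d_k(q)$ of $LOF(p)$. Averaging over $q\in N_k(p)$ completes the proof. $\blacksquare$

## V. EVALUATION

Nothing in this section is needed for the proof of Theorem 1.

### A. Comparison with earlier proofs

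The geometric argument of [2] starts from the projected ball of radius $d_k(p')$ and shows that its dilation reaches every true neighbour. This requires a prior lemma relating $d_k(p')$ to $d_k(p)$. Starting from the neighbour and shrinking the ball removes that dependence. For PINN with original-space densities, that lemma and its density corollary are not needed at all. For projected densities, they reduce to the monotonicity of an order statistic.

The direct count also accounts for the centre of the ball. The ball $B(p',d_k(p'))$ used in [2] has $k+1$ points, so expanding it literally gives $\lfloor\Delta(k+1)\rfloor-1$ candidates. Lemma 2 expands a ball of exactly $k$ points and obtains the stated $\lfloor\Delta k\rfloor$.

Lemma 1 replaces the citation on which [2] rests. Compared with the proofs in [3] and [8], it needs no separate lower-tail argument, no chi-squared moment generating function and no expansion of a logarithm. Those proofs achieve better constants for squared distances, which Theorem 1 does not require.

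### B. The sparsity must be bounded

Take $k=1$, $n=4$ and $\epsilon=\frac1{10}$, so that $c=\frac{11}9$. Fix $\gamma>0$ and any $t$ satisfying (1). With the orthonormal vectors $e=(1,0,\dots,0)$ and $u=(0,1,\dots,1)/\sqrt{m-1}$, let

$$D=\{0,\ \ u+100e,\ \ 3u+100e,\ \ 7u\}.$$

Choose $s$ so large that $\Pr[eR=0]=(1-1/s)^t$ is close to $1$. Then choose $m$ so large that $\Pr[uR=0]$ is close to $0$, as the central limit theorem allows. With probability arbitrarily close to $1$, the set $D'$ is a scaled copy of $\{0,1,3,7\}$ on a line. There, each second-nearest distance is at least $\frac32>c$ times the nearest. Dilating a one-point ball by $c$ thus gives at most two points, and no ball has more than four, so $\Delta=h=2$.

The points $p=7u$ and $0$ are mutual nearest neighbours in $D$, so $LOF(p)=1$. However, $0$ is not a candidate for $p$, and Step 2 selects $3u+100e$. The estimate is $\sqrt{10016}/2$, $7/2$ or $2$, according as the densities are computed from the candidates, exactly, or after projection. All three values exceed $c$. The theorem therefore cannot hold for all $s$.

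## VI. CONCLUSION

For sparsity $1\le s\le3$ and distinct distances, the PINN error bound follows, with its original constants, from a geometric series and a count of the points in one ball. The count uses only the inequalities (2) and the expansion rate, so it applies equally to any other embedding with the same distortion.
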